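\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath}

\def\ve{\varepsilon}
\def\la{\lambda}
\def\r{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\F{\mathcal F}
\def\ones{\mathbf 1}
\DeclareMathOperator{\osc}{osc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}

\title{Consensus dichotomy in random and nonlinear recurrent inequalities: exact criteria and the length of solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proskurnikov and Cao (2017) found a sufficient condition under which every bounded solution of the inequality $x(k+1)\le W(k)x(k)$, with stochastic matrices $W(k)$, converges to consensus. Deterministic criteria of this type cannot cover even simple random networks. For asymmetric gossip between two agents, almost every realization admits a bounded solution that fails to reach consensus, whereas every bounded \emph{causal} (non-anticipating) solution reaches it almost surely.

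In this paper, we give a necessary and sufficient condition for almost sure consensus of all bounded causal solutions in a finite network. It allows arbitrary dependence in time, and the matrices may be replaced by monotone nonlinear maps that fix zero and commute with common shifts. For random matrices, we express the criterion through flows across moving cuts, with no lower bounds on the weights. We also show that in this linear case the criterion forces bounded causal solutions to have finite length, and prove a dimension-free weighted estimate of the length with the best possible constant. An application to random signed networks is given.
\end{abstract}

\section{Introduction}

Many multi-agent protocols produce quantities, such as moduli of opinions or distances to a target, that do not exceed a weighted average of their previous values. Proskurnikov and Cao~\cite{PC} showed that this one-sided constraint can force all bounded solutions to reach consensus, a property they called \emph{consensus dichotomy}. Their main criterion~\cite[Theorem~2]{PC} requires that, from each starting time, some product of the weight matrices have self-loops and a strongly connected graph, with weights bounded below uniformly. Further sufficient conditions for deterministic matrices, based on reciprocity and positive self-weights, were obtained by Proskurnikov, Calafiore and Cao~\cite{PCC}.

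More is known about the averaging \emph{equation}. Touri and Nedi\'c~\cite{TN14} studied random products by means of absolute probability processes. Touri and Langbort~\cite{TL} proved convergence for dependent random matrices that have uniformly positive diagonals and are cut-balanced~\cite{HT} in conditional expectation. For deterministic matrices with uniformly positive diagonals, Parasnis, Franceschetti and Touri~\cite{PFT} characterized the existence of uniformly positive absolute probabilities by ``approximate reciprocity''.

A random equation can be examined one realization at a time. For an inequality, this approach admits solutions that use the future of the network: an agent may lower its value exactly when it is about to be ignored. No protocol has this information. We therefore consider causal solutions, for which no deterministic criterion applied pathwise, however sharp, gives the right answer (Section~\ref{sec.gossip}).

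We strengthen the criterion from~\cite{PC} in three ways. Theorem~\ref{thm.1} is a necessary and sufficient condition for consensus dichotomy with random, possibly nonlinear, averaging maps. For arbitrary random stochastic matrices, Theorem~\ref{thm.2} gives an equivalent condition that involves sums of weights instead of matrix products. Theorem~\ref{thm.3}, also for matrices, strengthens the conclusion from convergence to finite length. It applies, in particular, under the original hypothesis of~\cite{PC}.

\section{Problem Setup}

\subsection{Preliminaries}

Let $V=\{1,\ldots,n\}$, where $n\ge2$. Vector inequalities are entrywise. We write $e_j$ for the coordinate vectors, $\ones_S=\sum_{j\in S}e_j$ and $\ones=\ones_V$. For $x\in\r^n$, let $\max x$ and $\min x$ be its extreme entries, $\osc x=\max x-\min x$, and $x[S]=\sum_{i\in S}x_i$. Stochastic matrices are row-stochastic.

We fix a probability space with a filtration $(\F_k)_{k\ge0}$ and put $\E_k=\E[\,\cdot\mid\F_k]$. The indicator of an event is $\chi(\cdot)$. Relations between random variables hold almost surely (a.s.).

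A map $T:\r^n\to\r^n$ is called \emph{averaging} if $T(0)=0$,
\[
x\le y\Rightarrow T(x)\le T(y),\qquad T(x+c\ones)=T(x)+c\ones
\]
for all $x,y\in\r^n$ and $c\in\r$. Such a map is non-expansive in the norm $\|\cdot\|_\infty$, and
\begin{equation}\label{eq.hull}
(\min x)\ones\le T(x)\le(\max x)\ones.
\end{equation}

\subsection{Random recurrent inequalities and consensus dichotomy}

Let $T_k$ be random averaging maps such that $T_k(x)$ is $\F_{k+1}$-measurable for each $x$. We study the inequality
\begin{equation}\label{eq.non}
x(k+1)\le T_k(x(k)),\quad k\ge0,
\end{equation}
and its linear case
\begin{equation}\label{eq.lin}
x(k+1)\le W(k)x(k),\quad k\ge0,
\end{equation}
where the matrix $W(k)=(w_{ij}(k))$ is stochastic and $\F_{k+1}$-measurable. A solution is \emph{causal} if $x(k)$ is $\F_k$-measurable for all $k$. Thus $x(k+1)$ may depend on $T_k$ and on the whole past. The following fact is immediate from~\eqref{eq.hull}.

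\begin{prop}
For any solution, $M(k)=\max x(k)$ is non-increasing and has a limit $M_\infty\in[-\infty,\infty)$.
\end{prop}

\begin{defn}
The inequality~\eqref{eq.non} is \emph{consensus dichotomic} if every causal solution satisfies $x(k)\to M_\infty\ones$ a.s.\ on the event that it is bounded.
\end{defn}

For deterministic matrices and the trivial filtration, this is the definition from~\cite{PC}.

\section{Main Results}

The proofs of Theorems~\ref{thm.1}--\ref{thm.3} are collected in the Appendix.

\subsection{A dichotomy criterion for general averaging maps}

Let $\Phi_{m,k}=T_{m-1}\circ\cdots\circ T_k$, with $\Phi_{k,k}$ the identity. For $j\in V$ and $a>0$, put
\[
r_j(k,a)=-\lim_{m\to\infty}\max\Phi_{m,k}(-ae_j)\in[0,a].
\]
This is the eventual decrease of the largest opinion when agent $j$ leaves a consensus at time $k$ by lowering its opinion by $a$.

\begin{thm}\label{thm.1}
The inequality~\eqref{eq.non} is consensus dichotomic if and only if, for every $j\in V$ and $a>0$,
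\begin{equation}\label{eq.crit}
\liminf_{k\to\infty}\E_k r_j(k,a)>0\quad\text{a.s.}
\end{equation}
In this case every causal solution, bounded or not, satisfies $x_i(k)\to M_\infty$ a.s.\ for all $i$.
\end{thm}

In the linear case $\Phi_{m,k}=W(m-1)\cdots W(k)$. Define
\[
\pi_j(k)=\lim_{m\to\infty}\min\Phi_{m,k}e_j,\qquad q(k)=\E_k\pi(k),
\]
where the limit is non-decreasing. Then $r_j(k,a)=a\pi_j(k)$, and~\eqref{eq.crit} becomes
\begin{equation}\label{eq.q}
\liminf_{k\to\infty}\min q(k)>0\quad\text{a.s.}
\end{equation}
Conditional influence vectors of this kind were used for the averaging equation in~\cite{TN14,TL}.

Following~\cite{PC}, let $\mathcal S_\ve$ consist of the stochastic matrices whose diagonal entries are at least $\ve$ and whose entries $w_{ij}\ge\ve$ form a strongly connected graph.

\begin{cor}\label{cor.1}
Suppose that $\ve,\rho>0$ and, for every $k$,
\[
\P(\Phi_{m,k}\in\mathcal S_\ve\text{ for some }m>k\mid\F_k)\ge\rho.
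\]
Then~\eqref{eq.lin} is consensus dichotomic and $q(k)\ge(\rho\ve)^{n-1}\ones$.
\end{cor}
\begin{proof}
Let $\sigma_0=k$, and let $\sigma_{s+1}$ be the first $m>\sigma_s$ with $\Phi_{m,\sigma_s}\in\mathcal S_\ve$. Applying the hypothesis on each event $\{\sigma_s=t\}$ gives $\P(\sigma_{n-1}<\infty\mid\F_k)\ge\rho^{n-1}$. By induction, each column of a product of $s\le n-1$ matrices from $\mathcal S_\ve$ has at least $s+1$ entries not less than $\ve^s$: the self-loops retain the old indices, and strong connectivity adds one. Hence $\pi(k)\ge\ve^{n-1}\ones$ when $\sigma_{n-1}<\infty$.
\end{proof}

The deterministic case of Corollary~\ref{cor.1} contains~\cite[Theorem~2]{PC}. The next corollary extends the primitivity criterion of~\cite[Theorem~1]{PC}.

\begin{cor}\label{cor.2}
Let the maps $T_k$ be i.i.d., with $(T_t)_{t\ge k}$ independent of $\F_k$. Then~\eqref{eq.non} is consensus dichotomic if and only if for all $j\in V$ and $a>0$ there is $m$ such that $\P(\max\Phi_{m,0}(-ae_j)<0)>0$.
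\end{cor}
\begin{proof}
Here $\E_kr_j(k,a)=\E r_j(0,a)$, which is positive exactly under the stated condition.
\end{proof}

\subsection{A criterion in terms of flows}

We now turn to~\eqref{eq.lin}. For $S,S'\subseteq V$, let
\begin{align*}
A_k(S,S')&=\sum_{i\notin S'}\sum_{j\in S}w_{ij}(k),\\
B_k(S,S')&=\sum_{i\in S'}\sum_{j\notin S}w_{ij}(k).
\end{align*}
Both numbers lie in $[0,n]$. A \emph{moving cut} is a sequence of $\F_k$-measurable sets $S(k)\subseteq V$, whose sizes may vary. It is \emph{proper} if $S(k)\notin\{\emptyset,V\}$ for all $k$. Along a moving cut, $A_k$ and $B_k$ stand for the values at $(S(k),S(k+1))$. They measure the influence that the group exerts and receives, respectively.

\begin{defn}\label{def.rec}
The sequence $\{W(k)\}$ is \emph{reciprocal} with constant $C\ge1$ if, for every moving cut and all $m>k\ge0$,
\begin{multline}\label{eq.rec}
\chi(S(k)\ne\emptyset)+\E_k\sum_{t=k}^{m-1}B_t\\
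\le C\,\E_k\Big[\chi(S(m)\ne\emptyset)+\sum_{t=k}^{m-1}A_t\Big].
\end{multline}
It is \emph{locally reciprocal} if for each $\eta>0$ there are an integer $k_0\ge0$ and a stopping time $\tau\ge k_0$ with $\P(\tau<\infty)\le\eta$ such that the sequence
\begin{equation}\label{eq.stop}
\tilde W(k)=\begin{cases}W(k),&k_0\le k<\tau,\\ I,&\text{otherwise}\end{cases}
\end{equation}
is reciprocal with some constant.
\end{defn}

Condition~\eqref{eq.rec} says that a group returns, on average, a fixed part of the influence it receives, up to a bounded error. It also says that a group cannot disappear without influencing the others. Localization allows the constants and the initial transient to depend on the realization.

\begin{defn}
The sequence $\{W(k)\}$ has \emph{infinite flow} if $\sum_k(A_k+B_k)=\infty$ a.s.\ for every proper moving cut.
\end{defn}

This is an adapted version of the absolute infinite flow~\cite{TN12} and infinite jet-flow~\cite{BM} properties. Adapted cuts of constant size, subject to a balance condition at each step, appear in~\cite{TL}.

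\begin{thm}\label{thm.2}
The inequality~\eqref{eq.lin} is consensus dichotomic if and only if $\{W(k)\}$ is locally reciprocal and has infinite flow.
\end{thm}

\subsection{The case of positive self-weights}

When the diagonal entries are uniformly positive, it is enough to inspect constant cuts. Let $\mathcal G_\infty$ be the random undirected graph joining $i$ and $j$ when $\sum_k(w_{ij}(k)+w_{ji}(k))=\infty$.

\begin{cor}\label{cor.3}
Suppose that $w_{ii}(k)\ge\delta>0$ for all $i,k$. Then $\{W(k)\}$ has infinite flow if and only if $\mathcal G_\infty$ is a.s.\ connected. It is reciprocal if and only if there are constants $K,\beta\ge0$ such that
\begin{equation}\label{eq.fixed}
\E_k\sum_{t=k}^{\sigma-1}\big(B_t(S,S)-KA_t(S,S)\big)\le\beta
\end{equation}
for all $S\subseteq V$, $k\ge0$ and bounded stopping times $\sigma\ge k$. Consequently, \eqref{eq.lin} is consensus dichotomic if and only if $\mathcal G_\infty$ is a.s.\ connected and~\eqref{eq.fixed} holds locally in the sense of Definition~\ref{def.rec}.
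\end{cor}
\begin{proof}
If $S(k+1)\ne S(k)$, then $A_k+B_k\ge\delta$. A proper cut with finite flow is thus eventually constant and disconnects $\mathcal G_\infty$. Conversely, if $\mathcal G_\infty$ is disconnected with positive probability, one of the finitely many constant proper cuts has finite flow with positive probability.

To derive~\eqref{eq.fixed} with $K=\beta=C$, apply~\eqref{eq.rec}, with $m>\sigma$, to the cut equal to $S$ for $t\le\sigma$ and to $V$ afterwards.

Now assume~\eqref{eq.fixed} and fix $m$. Denote its summand by $Y_t(S)$, and put $R_m(S)=0$ and
\[
R_t(S)=\max\{0,\E_t[Y_t(S)+R_{t+1}(S)]\},\quad t<m.
\]
Then $R_k(S)$ equals the left-hand side of~\eqref{eq.fixed} with $\sigma$ the first $t\ge k$ at which $R_t(S)=0$. So $0\le R_k(S)\le\beta$, and $R_k(\emptyset)=0$. Set $\gamma=\beta+(K+1)n$, $C=(n+1)\gamma/\delta$ and $u_t(S)=\gamma|S|-R_t(S)$. Then
\begin{equation}\label{eq.u}
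\chi(S\ne\emptyset)\le u_t(S)\le C\chi(S\ne\emptyset).
\end{equation}
We claim that, for all $S,S'$,
\begin{multline*}
u_{t+1}(S')+CA_t(S,S')-B_t(S,S')\\
\ge\gamma|S|-R_{t+1}(S)-Y_t(S).
\end{multline*}
For $S'=S$, this follows from $C\ge K$. In the other cases, note that the right-hand side is at most $\gamma|S|+Kn$. If $S'\supsetneq S$, the left-hand side is at least $\gamma(|S|+1)-\beta-n=\gamma|S|+Kn$. If $S\not\subseteq S'$, then $A_t(S,S')\ge\delta$, and the left-hand side is at least $C\delta-n\ge\gamma n+Kn$.

Along any moving cut, the claim gives
\[
u_t(S(t))\le\E_t[u_{t+1}(S(t+1))+CA_t-B_t].
\]
Summation and~\eqref{eq.u} yield~\eqref{eq.rec}. The last assertion follows from Theorem~\ref{thm.2}, since~\eqref{eq.stop} preserves the diagonal bound.
\end{proof}

For deterministic matrices, \eqref{eq.fixed} is the approximate reciprocity of~\cite{PFT}. With $\beta=0$, it is the conditional balance assumed in~\cite{TL} for the equation. Corollary~\ref{cor.3} also contains the bidirectional criterion~\cite[Theorem~3]{PC}, whose hypotheses give $B_t(S,S)\le(n/\delta)A_t(S,S)$.

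\subsection{The length of solutions}

Define the \emph{length} of a solution of~\eqref{eq.lin} by
\begin{gather*}
L=\sum_{k\ge0}\sum_{i\in V}\ell_i(k),\\
\ell_i(k)=\sum_{j\in V}w_{ij}(k)\,|x_i(k+1)-x_j(k)|.
\end{gather*}
It dominates the total residual $\sum_k\|W(k)x(k)-x(k+1)\|_1$. If $w_{ii}(k)\ge\delta$, then also $\sum_k\|x(k+1)-x(k)\|_1\le L/\delta$. For the equation, related first-order sums are Chazelle's $1$-energy~\cite{Ch} and the flow-weighted gaps in~\cite[Proposition~3]{TL}.

\begin{thm}\label{thm.3}
Let~\eqref{eq.lin} be consensus dichotomic. Then every causal solution has $L<\infty$ a.s.\ on the event that it is bounded, and
\begin{equation}\label{eq.len}
\E\sum_{k\ge0}\sum_{i\in V}q_i(k+1)^2\ell_i(k)\le2\,\E[M(0)-M_\infty].
\end{equation}
In particular, if $q(k)\ge p\ones$ for all $k$ and a constant $p>0$, then
\begin{equation}\label{eq.len2}
\E L\le2p^{-2}\,\E[M(0)-M_\infty].
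\end{equation}
The factor $2$ in~\eqref{eq.len} cannot be reduced. For every even $n$, the bound~\eqref{eq.len2} with $p=1/n$ is attained within a factor of $8$.
\end{thm}

Thus the power $p^{-2}$ is optimal among bounds that do not depend on $n$. By Corollary~\ref{cor.1}, under the hypothesis of~\cite[Theorem~2]{PC} every bounded solution obeys
\[
L\le2\ve^{-2(n-1)}(M(0)-M_\infty),
\]
however long the connectivity windows are.

\section{Examples and Applications}

In the i.i.d.\ examples below, the filtration is as in Corollary~\ref{cor.2}.

\subsection{Asymmetric gossip and the role of causality}\label{sec.gossip}

Let $W(k)$ be chosen independently and with equal probabilities from
\[
W_1=\begin{pmatrix}1&0\\ \frac12&\frac12\end{pmatrix},\qquad
W_2=\begin{pmatrix}\frac12&\frac12\\0&1\end{pmatrix}.
\]
Since $W_2W_1$ is positive, \eqref{eq.lin} is consensus dichotomic by Corollary~\ref{cor.2}. On the other hand, a run of $s$ copies of $W_1$ starting at time $k$ gives $\pi_2(k)\le2^{-s}$. Hence $\liminf_k\pi_2(k)=0$ a.s. By Theorem~\ref{thm.1} with the trivial filtration, almost every realization, regarded as a deterministic sequence, is \emph{not} consensus dichotomic.

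Next, suppose that at each step an independent uniform pair $i\ne j$ is drawn, and $W(k)$ makes agent $i$ copy agent $j$. Every product has entries in $\{0,1\}$, so none belongs to any $\mathcal S_\ve$. Nevertheless, Corollary~\ref{cor.2} gives consensus dichotomy, because with positive probability all agents copy any prescribed one.

\subsection{Degenerate nonlinear couplings}

Consider the inequalities
\[
x_i(k+1)\le x_i(k)+\sum_{j\ne i}w_{ij}(k)f(x_j(k)-x_i(k)),
\]
where $f$ is non-decreasing and $1$-Lipschitz, $f(0)=0$, and $f(s)<0$ for $s<0$. The function may be arbitrarily flat at zero and may vanish for $s>0$. Let the stochastic matrices $W(k)$ be i.i.d.\ with positive diagonals and irreducible mean.

The right-hand sides define averaging maps. For $x\le0$, a negative entry stays negative, since $T_k(x)_i\le w_{ii}(k)x_i$. A zero entry $x_i$ becomes negative if $x_j<0$ and $w_{ij}(k)>0$ for some $j$. By irreducibility, all entries of $\Phi_{n-1,0}(-ae_j)$ are negative with positive probability. Corollary~\ref{cor.2} gives consensus dichotomy.

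\subsection{Modulus consensus in random signed networks}

Consider the discrete-time version of Altafini's model~\cite{Al},
\[
\xi(k+1)=D(k)\xi(k).
\]
Here $\xi(0)$ is $\F_0$-measurable, $D(k)=(d_{ij}(k))$ is $\F_{k+1}$-measurable, and $W(k)=(|d_{ij}(k)|)$ is stochastic. Random signed models were studied in~\cite{Shi}. In our setting, both the weights and the signs may depend on the entire history.

\begin{thm}
If $\{W(k)\}$ is locally reciprocal and has infinite flow, then a.s.\ all $|\xi_i(k)|$ tend to a common limit $\mu$. Moreover, a.s.\ on $\{\mu>0\}$,
\[
\sum_{k,i,j}|d_{ij}(k)|\,\chi\big(\xi_i(k+1)d_{ij}(k)\xi_j(k)<0\big)<\infty.
\]
\end{thm}
\begin{proof}
As observed in~\cite{PC}, $x_i(k)=|\xi_i(k)|$ defines a bounded solution of~\eqref{eq.lin}. It is causal, so Theorem~\ref{thm.2} applies. If $\xi_i(k+1)\ne0$, the residual $[W(k)x(k)]_i-x_i(k+1)$ is twice the sum of $|d_{ij}(k)|x_j(k)$ over the indices $j$ selected by the indicator. The residuals are summable by Theorem~\ref{thm.3}, and $x_j(k)\to\mu$.
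\end{proof}

\section{Conclusions}

We have characterized consensus dichotomy for causal solutions of random averaging inequalities: the expected lasting effect of each agent's deviation, given the past, must stay away from zero asymptotically. For matrices, this is equivalent to local reciprocity together with infinite flow, and it gives bounded solutions finite length. The best dependence of the length on $p$ for a \emph{fixed} number of agents is not determined here.

\appendix
\section*{Proofs of Theorems~\ref{thm.1}--\ref{thm.3}}

Theorems~\ref{thm.2} and~\ref{thm.3} rely on three lemmas. The first two relate reciprocity to the expected column sums
\[
b(k,m)=\E_k[\Phi_{m,k}^\top\ones],\quad k\le m.
\]
The entries of $b(k,m)$ are non-negative and sum to $n$. Also, $b(m,m)=\ones$ and
\begin{equation}\label{eq.b}
b(k,m)=\E_k[W(k)^\top b(k+1,m)],\quad k<m.
\end{equation}

\begin{lem}\label{lem.step}
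Let $C\ge1$ and $\la=8+4\ln C$. For any $v\in[0,\infty)^n$ and $\alpha\in[0,1]^n$ there is $J\subseteq V$ such that
\[
\ln(1+v[J])+\la(CA-B)\le\ln(1+v^\top\alpha),
\]
where $A=\sum_{i\notin J}\alpha_i$ and $B=\sum_{i\in J}(1-\alpha_i)$.
\end{lem}
\begin{proof}
Put $Q=1+v^\top\alpha$ and $J=\{i:v_i\le\la CQ\}$. Then
\begin{gather*}
1+v[J]=Q+\sum_{i\in J}v_i(1-\alpha_i)-\sum_{i\notin J}v_i\alpha_i,\\
\la CQA\le\sum_{i\notin J}v_i\alpha_i\le Q.
\end{gather*}
If $B<1/2$, each $i\in J$ has $\alpha_i>1/2$ and hence $v_i\le2Q$. Therefore
\[
1+v[J]\le Q(1+2B-\la CA)\le Qe^{\la B-\la CA}.
\]
If $B\ge1/2$, put $t=\la B\ge4+2\ln C$. Then $C\le e^{t/2-2}$ and $1+t\le e^{t/2+1}$. Since $\la CA\le1$,
\[
1+v[J]\le Q(1+Ct)\le Qe^{t-1}\le Qe^{\la B-\la CA}.
\]
Taking logarithms finishes the proof.
\end{proof}

\begin{lem}\label{lem.rec}
(a) If $b(k,m)\ge p\ones$ for all $k\le m$ and a constant $p>0$, then $\{W(k)\}$ is reciprocal with $C=n/p$.

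(b) If $\{W(k)\}$ is reciprocal with constant $C$, then $b(k,m)\ge e^{-\la C}\ones$ for all $k\le m$, where $\la=8+4\ln C$.
\end{lem}
\begin{proof}
(a) Fix $m$ and a moving cut, and put $v_t=b(t,m)$. Its entries lie in $[p,n]$. By~\eqref{eq.b},
\begin{align*}
v_t[S(t)]&=\E_t\big[v_{t+1}^\top W(t)\ones_{S(t)}\big]\\
&\le\E_t\big[v_{t+1}[S(t+1)]+nA_t-pB_t\big].
\end{align*}
Sum over $k\le t<m$, use $p\chi(S\ne\emptyset)\le v_t[S]\le n\chi(S\ne\emptyset)$ at the two ends, and divide by $p$.

(b) The case $k=m$ is trivial. Fix $m>k$ and define $U_m(S)=C\chi(S\ne\emptyset)$ and, for $t<m$,
\[
U_t(S)=\E_t\min_{J\subseteq V}\big\{U_{t+1}(J)+CA_t(S,J)-B_t(S,J)\big\}.
\]
Start from $S(t)=\{j\}$ for $t\le k$, and let $S(t+1)$ be the first minimizer for $S=S(t)$ in a fixed ordering of the subsets. This choice is $\F_{t+1}$-measurable, so it defines a moving cut (kept constant after time $m$). Along this cut,
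\[
U_k(\{j\})=\E_k\Big[C\chi(S(m)\ne\emptyset)+\sum_{t=k}^{m-1}(CA_t-B_t)\Big],
\]
which is at least $1$ by~\eqref{eq.rec}.

Now put $v_t=(e^{\la C}-1)b(t,m)$. We show by backward induction that
\begin{equation}\label{eq.ind}
\la U_t(S)\le\ln(1+v_t[S])\quad\forall S\subseteq V.
\end{equation}
This is clear for $t=m$. Assume it for $t+1$, and apply Lemma~\ref{lem.step} pathwise with $v=v_{t+1}$ and $\alpha=W(t)\ones_S$. Then $A=A_t(S,J)$ and $B=B_t(S,J)$, so
\[
\la U_t(S)\le\E_t\ln\big(1+v_{t+1}^\top W(t)\ones_S\big).
\]
Jensen's inequality and~\eqref{eq.b} give~\eqref{eq.ind}. Taking $t=k$ and $S=\{j\}$, we obtain $(e^{\la C}-1)b_j(k,m)\ge e^\la-1\ge1$.
\end{proof}

The third lemma uses the function
\[
G(z,x)=\sum_{i,l}z_iz_l\max\{x_i,x_l\},
\]
where $z$ is a probability vector. It equals the mean $z^\top x$ plus half of Gini's mean difference, and lies in $[\min x,\max x]$. The Gini index has served as a Lyapunov function in mean-field averaging~\cite{Gini}. The idea of weighting a Lyapunov function by absolute probabilities comes from~\cite{TN14}.

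\begin{lem}\label{lem.gini}
Let $z(0),\ldots,z(m)$ be adapted probability vectors with $z(k)=\E_k[W(k)^\top z(k+1)]$. Let $x$ be a causal solution of~\eqref{eq.lin} with entries in a deterministic interval $[-N,N]$. Put $G_k=G(z(k),x(k))$. Then
\[
\E\sum_{k<m}\sum_iz_i(k+1)^2\ell_i(k)\le2\,\E[G_0-G_m].
\]
\end{lem}
\begin{proof}
Write $x=x(k)$, $y=x(k+1)$, $z=z(k+1)$ and $W=W(k)$. Then $G(W^\top z,x)=\sum_{i,l}z_iz_lH_{il}$, where
\[
H_{il}=\sum_{j,j'}w_{ij}w_{lj'}\max\{x_j,x_{j'}\}.
\]
The maximum is convex and monotone, and $y\le Wx$. Hence
\[
H_{il}\ge\sum_jw_{ij}\max\{x_j,y_l\}\ge\max\{y_i,y_l\}.
\]
For $l=i$, the middle sum equals $\frac12([Wx]_i+y_i+\ell_i(k))$, which is at least $y_i+\frac12\ell_i(k)$. Thus
\begin{equation}\label{eq.gain}
G(W^\top z,x)\ge G_{k+1}+\frac12\sum_iz_i^2\ell_i(k).
\end{equation}
For every probability vector $\zeta$,
\[
G(\zeta,x)=N-\int_{-N}^N\zeta[\{i:x_i\le c\}]^2\,dc,
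\]
so $G$ is concave in $\zeta$. Since $x$ is $\F_k$-measurable, Jensen's inequality gives $\E_kG(W^\top z,x)\le G_k$. Take expectations in~\eqref{eq.gain} and sum over $k$.
\end{proof}

To apply this lemma to an arbitrary causal solution of~\eqref{eq.lin}, we use the truncations
\begin{equation}\label{eq.trunc}
x_i^N(k)=\chi(M(0)\le N)\max\{x_i(k),-N\},
\end{equation}
where $N=1,2,\ldots$ They are causal solutions with entries in $[-N,N]$. Every bounded realization of $x$ coincides with $x^N$ for all large $N$.

\subsection{Proof of Theorem~\ref{thm.1}}

\emph{Sufficiency.} Let $x$ be a causal solution. On $\{M_\infty=-\infty\}$, all its entries tend to $-\infty$. Put $Z_k=\min\{1,M(k)-M_\infty\}$. This sequence is non-increasing, so L\'evy's martingale convergence theorem gives, for every $l$,
\[
\limsup_k\E_kZ_k\le\lim_k\E_kZ_l=Z_l.
\]
Hence $\E_kZ_k\to0$ on $\{M_\infty>-\infty\}$.

Fix $j$ and $a\in(0,1]$, and consider the events
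\[
\Omega_k=\{x_j(k)\le M(k)-a\}\in\F_k.
\]
On $\Omega_k$ we have $x(k)\le M(k)\ones-ae_j$, and therefore
\[
x(m)\le M(k)\ones+\Phi_{m,k}(-ae_j)\quad\forall m\ge k.
\]
It follows that $Z_k\ge r_j(k,a)$ on $\Omega_k$, whence
\[
\chi(\Omega_k)\,\E_kr_j(k,a)\le\E_kZ_k.
\]
By~\eqref{eq.crit}, only finitely many $\Omega_k$ occur on $\{M_\infty>-\infty\}$. Taking $a=1,1/2,1/3,\ldots$ shows that $x_j(k)\to M_\infty$.

\emph{Necessity.} Assume consensus dichotomy, and fix $j$ and $a>0$. Let $y^k(m)=0$ for $m<k$ and $y^k(m)=\Phi_{m,k}(-ae_j)$ for $m\ge k$. Each $y^k$ is a causal solution with entries in $[-a,0]$. Thus, a.s., $\osc y^k(m)\to0$ as $m\to\infty$ for all $k$.

Put $\tau_0=-1$ and define stopping times, for $s\ge1$, by
\begin{align*}
\sigma_s&=\inf\{k\ge\tau_{s-1}+2:\E_kr_j(k,a)\le2^{-s}\},\\
\tau_s&=\inf\{m\ge\sigma_s:\osc y^{\sigma_s}(m)\le2^{-s}\}.
\end{align*}
Once one of them is infinite, so are the later ones. Note that $\tau_s<\infty$ a.s.\ on $\{\sigma_s<\infty\}$. Starting from $c_1=0$, set
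\[
x(m)=\begin{cases}c_s\ones,&\tau_{s-1}<m<\sigma_s,\\
c_s\ones+y^{\sigma_s}(m),&\sigma_s\le m\le\tau_s,\end{cases}
\]
and $c_{s+1}=\min x(\tau_s)$. This sequence is causal. It satisfies~\eqref{eq.non} with equality, except possibly at the steps into $\sigma_s$ and into $\tau_s+1$. At those steps the inequality follows from~\eqref{eq.hull}.

Since $\max y^k(m)\ge-r_j(k,a)$, on $\{\sigma_s<\infty\}$ we have
\[
0\le c_s-c_{s+1}\le r_j(\sigma_s,a)+2^{-s}.
\]
Conditioning on $\F_k$ on each event $\{\sigma_s=k\}$ gives
\[
\E\big[\chi(\sigma_s<\infty)\,r_j(\sigma_s,a)\big]\le2^{-s}.
\]
So the total decrease of the $c_s$ has finite expectation, and $x$ is a.s.\ bounded. On the event $\{\liminf_k\E_kr_j(k,a)=0\}$, all $\sigma_s$ are finite and $\osc x(\sigma_s)=a$. By consensus dichotomy, this event has probability zero.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm.2}}

\emph{Necessity.} Assume consensus dichotomy. The solutions $y^k$ above reach consensus, so $\Phi_{m,k}\to\ones\pi(k)^\top$ as $m\to\infty$. Hence $\pi(k)$ is a probability vector and $\pi(k)=W(k)^\top\pi(k+1)$. Thus $q(k)$ is also a probability vector, and
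\begin{equation}\label{eq.adj}
q(k)=\E_k[W(k)^\top q(k+1)].
\end{equation}

Given $\eta>0$, use~\eqref{eq.q} to choose $k_0$ and $p\in(0,1)$ so that
\[
\tau=\inf\{k\ge k_0:\min q(k)<p\}
\]
satisfies $\P(\tau<\infty)\le\eta$. Let $\tilde\Phi$ and $\tilde b$ correspond to the sequence~\eqref{eq.stop}. For $k\ge k_0$, the vectors $\tilde q(k)=q(\min\{k,\tau\})$ satisfy~\eqref{eq.adj} with $\tilde W$ in place of $W$. Since $\tilde q(m)\le\ones$,
\[
\tilde b(k,m)\ge\E_k[\tilde\Phi_{m,k}^\top\tilde q(m)]=\tilde q(k),\quad m\ge k\ge k_0.
\]
So $\tilde b(k,m)\ge p\ones$ on $\{k<\tau\}$, whereas $\tilde b(k,m)=\ones$ on $\{k\ge\tau\}$. For $k<k_0$, the vector $\tilde b(k,m)$ equals $\ones$ if $m\le k_0$ and $\E_k\tilde b(k_0,m)$ otherwise. Lemma~\ref{lem.rec}(a) now shows that $\{\tilde W(k)\}$ is reciprocal.

The necessity of infinite flow follows the deterministic pattern of~\cite{TN12,BM}. Suppose that a proper moving cut has finite flow with positive probability. Then, for some $k_0$, the event $\{\sum_{k\ge k_0}(A_k+B_k)\le1/3\}$ has positive probability. Consider the bounded causal solution equal to $\ones$ for $k<k_0$ and to $\Phi_{k,k_0}\ones_{S(k_0)}$ for $k\ge k_0$. We have
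\[
\|W(k)\ones_{S(k)}-\ones_{S(k+1)}\|_\infty\le A_k+B_k.
\]
On the above event, therefore, $\|x(k)-\ones_{S(k)}\|_\infty\le1/3$ and $\osc x(k)\ge1/3$ for all $k\ge k_0$. This is a contradiction.

\emph{Sufficiency.} By~\eqref{eq.trunc}, it is enough to treat a causal solution with entries in $[-N,N]$. Given $\eta$, take $k_0$, $\tau$ and $C$ from Definition~\ref{def.rec}. Let $\tilde x(k)=N\ones$ for $k<k_0$ and $\tilde x(k)=x(\min\{k,\tau\})$ for $k\ge k_0$. This is a causal solution for $\tilde W$.

Apply Lemma~\ref{lem.gini} to it with $z(k)=\tilde b(k,m)/n$. By Lemma~\ref{lem.rec}(b), the entries of $z(k)$ are at least $e^{-\la C}/n$. Letting $m\to\infty$, we see that the expected length of $\tilde x$ is at most $4Nn^2e^{2\la C}$. So $x$ has finite length a.s.\ on $\{\tau=\infty\}$. Since $\eta$ is arbitrary, $L<\infty$ a.s.

We next count level crossings, an idea familiar from the decomposition-separation theorem~\cite{So}. For $c\in\r$, the sets $S_c(k)=\{i:x_i(k)>c\}$ form a moving cut. Denote its flows by $A_k^c$ and $B_k^c$. The weight $w_{ij}(k)$ contributes to $A_k^c+B_k^c$ exactly for $c$ in a half-open interval with endpoints $x_j(k)$ and $x_i(k+1)$. Hence
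\[
\int_\r\sum_k(A_k^c+B_k^c)\,dc=L<\infty.
\]

For fixed $c$, replace $S_c(k)$ by $\{1\}$ whenever it equals $\emptyset$ or $V$. The resulting cut is proper, so its flow is a.s.\ infinite. Thus, a.s., either $S_c$ has infinite flow or $S_c(k)\in\{\emptyset,V\}$ infinitely often. By Fubini's theorem, the following holds a.s.\ for almost every $c$: the flow of $S_c$ is finite, and $S_c(k)\in\{\emptyset,V\}$ infinitely often.

Take such a level $c<M_\infty$. Then $S_c(k)$ is never empty, so it equals $V$ infinitely often. Each passage from $V$ to a smaller set has $A_k^c\ge1$, so there are finitely many such passages. Therefore $\min x(k)>c$ for all large $k$. Letting $c\uparrow M_\infty$ gives $x(k)\to M_\infty\ones$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm.3}}

First let $x$ have entries in $[-N,N]$. By~\eqref{eq.adj}, Lemma~\ref{lem.gini} applies with $z=q$. Here $G_0\le M(0)$, and $G_m\to M_\infty$ by consensus. Dominated convergence gives~\eqref{eq.len}, and~\eqref{eq.q} then gives $L<\infty$ a.s.

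For a general solution, apply this to~\eqref{eq.trunc}. Truncation does not increase $M(0)-M_\infty$, and each term $\ell_i(k)$ is unchanged for large $N$. Fatou's lemma gives~\eqref{eq.len}, and~\eqref{eq.len2} follows. Bounded realizations coincide with a truncation, so a.s.\ they have finite length.

Both sharpness statements are witnessed by deterministic equations $x(k+1)=Wx(k)$ with a primitive matrix $W$.

For the first, take $n=2$, $q=(\theta,1-\theta)^\top$, $W=(1-\eta)I+\eta\ones q^\top$ and $x(0)=-e_1$, where $0<\theta,\eta<1$. Then $q(k)=q$, $M(0)-M_\infty=\theta$ and $\ell_i(k)=2w_{i1}w_{i2}(1-\eta)^k$. Consequently,
\[
\sum_{k,i}q_i^2\ell_i(k)\ge2(1-\eta)\theta(1-\theta).
\]
The ratio of this lower bound to $\theta$ tends to $2$ as $\theta,\eta\to0$.

For the second, let $n$ be even and $W=I-\Lambda/4$, where $\Lambda$ is the Laplacian of the path $1,2,\ldots,n$. Start from $x(0)=\ones_{\{i>n/2\}}$. Then $q(k)=\ones/n$ and $x(k)\to\ones/2$, so the right-hand side of~\eqref{eq.len2} equals $n^2$. For $i<n$, put $g_i(k)=x_{i+1}(k)-x_i(k)$. The sum $x_1+\cdots+x_i$ changes by $g_i(k)/4$ at step $k$, whence
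\[
\sum_kg_i(k)/4=\tfrac12\min\{i,n-i\}.
\]
Since $w_{ii},w_{i,i+1}\ge1/4$, the triangle inequality gives $\ell_i(k)\ge g_i(k)/4$. Therefore $L\ge\frac12\sum_{i<n}\min\{i,n-i\}=n^2/8$.\hfill$\blacksquare$

\end{document}
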